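# A Short Convergence Proof for Diffusion Quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We study importance sampling through a transport map whose inputs are randomized quasi-Monte Carlo points. Chen and Yu (2026) showed, under growth assumptions on the test function, the target and the map, that the induced integrand satisfies Owen's boundary growth condition and that scrambled nets have root-mean-square error $O(N^{-1+\varepsilon})$. We give a short proof under the same assumptions. One diagonal rescaling bounds all the required derivatives and shows that the integrand vanishes at the boundary of the cube. No theorem on singular integrands is then needed: the fundamental theorem of calculus gives the stronger bound $O(N^{-1}(\log N)^{d-1})$ almost surely.

We also shorten the verification for Euler-discretized diffusion transports. That application needs a tail restriction absent from its original statement. We prove the rate when the Gaussian decay parameter is at least $1/2$, and give a counterexample for every smaller value.

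## 1 Introduction

Many computations in statistics and the sciences reduce to an expectation
$$
\mu=\int_{\mathbb R^d}f(x)\,\pi(x)\,\mathrm dx
$$
under a density $\pi$. Quasi-Monte Carlo (QMC) rules and their randomized versions (RQMC) work on the unit cube. To use them, one chooses a diffeomorphism $\tau:(0,1)^d\to\mathbb R^d$ and integrates the importance sampling (IS) integrand
$$
h=(f\circ\tau)\,(\pi\circ\tau)\,|\det J_\tau|. \tag{1}
$$
Learned maps have been analyzed in this setting for normalizing flows (S. Liu 2024), flow matching (Zeng and Chen 2026) and diffusion models (Chen and Yu 2026).

The main convergence theorem of Chen and Yu (2026, Theorem 4.8) gives a root-mean-square error (RMSE) of $O(N^{-1+\varepsilon})$ for scrambled nets. Its proof follows Zeng and Chen (2026) and has two stages. First, the three factors of (1) are estimated separately, two by the Faà di Bruno formula and one by a permutation expansion, and a Leibniz expansion combines the estimates. The resulting bound allows $h$ to be unbounded. The second stage therefore invokes the theory of singular integrands. In that theory, Owen (2006) bounds the mean error using a low-variation extension, and He, Zheng, and Wang (2023) bound the RMSE. Projection and spectral approaches are also available (Ouyang, Wang, and He 2023; Y. Liu 2024).

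Both stages can be shortened. Formula (1) keeps its form under a linear change of variables, so we may first rescale each coordinate by its distance to the boundary. This removes the need to track which derivative falls on which factor. Moreover, the assumptions contain a strict inequality, $\alpha C_5>1$, whose slack the earlier proof discards. When the slack is kept, $h$ is seen to vanish at the boundary and to have an integrable mixed derivative.

The tools are classical. Rescaling by the distance to the boundary is familiar from interior estimates for differential equations, and our error formula is a special case of the identity of Hlawka (1961) and Zaremba (1968). It is also known that IS can produce bounded variation or damp boundary singularities (Basu and Owen 2016; Ouyang, Wang, and He 2023; Pan, Ouyang, and He 2025). Our observation is that the assumptions of Chen and Yu already force this damping.

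**Contributions.**

1. We prove Theorem 4.8 of Chen and Yu under its original hypotheses, with a stronger error bound. Beyond calculus, the proof uses only the standard discrepancy bound for nets.
2. We verify the transport conditions for diffusion maps from one chain-rule identity and the Mills ratio.
3. We correct the diffusion corollary (their Theorem 5.7). Its rate holds for decay parameters $\alpha\ge1/2$ and can fail for each $\alpha<1/2$.

**Organization.** Section 2 fixes notation. Section 3 contains the whole proof of the main theorem. Section 4 treats diffusion transports, and Section 5 concludes. Appendix A deals with the critical and subcritical tails in Section 4 and is not used for the main theorem.

## 2 Background

### 2.1 Discrepancy and scrambled nets

Let $Q=(0,1)^d$. For points $u^{(1)},\dots,u^{(N)}\in Q$ and a box $R$, put
$$
\Delta(R)=\frac1N\sum_{i=1}^N\mathbf 1_R(u^{(i)})-\operatorname{vol}(R),
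\qquad
D_N^*=\sup_{s\in[0,1]^d}\bigl|\Delta([0,s))\bigr|.
$$
A *scrambled net* is a $(t,n,d)$-net in base $b$, with $N=b^n\ge2$ points, after Owen's nested uniform scrambling. The parameters $t,b,d$ are fixed. Each scrambled point is uniform on $Q$, and the point set is almost surely still a $(t,n,d)$-net (Owen 1995). By the discrepancy bound for nets (Niederreiter 1992, Theorem 4.10), almost surely
$$
D_N^*\le D_N:=c_{t,b,d}\,N^{-1}(\log N)^{d-1}. \tag{2}
$$

### 2.2 Boundary growth

For $v\subseteq1{:}d=\{1,\dots,d\}$ and $u\in Q$, write
$$
\partial^v=\prod_{k\in v}\partial_k,\qquad m_k=\min(u_k,1-u_k),\qquad m_v=\prod_{k\in v}m_k,\qquad w=\prod_{k=1}^dm_k .
$$
We say that $h$ has *boundary exponent* $\delta\in\mathbb R$ if
$$
|\partial^vh(u)|\le C\,\frac{w^{\delta}}{m_v}\qquad\text{for all }u\in Q,\ v\subseteq1{:}d. \tag{3}
$$
Throughout, $C$ denotes a constant independent of $u$ and $N$ that may change between lines. Since $w\le1$, a larger exponent is a stronger condition.

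The *boundary growth condition* used by Chen and Yu (2026, Assumption 2.1) and Zeng and Chen (2026, Assumption 1) says that $h$ has boundary exponent $-B$ for every $B>0$.

### 2.3 The importance sampling estimator

As in Chen and Yu (2026, Section 2.3), $\tau:Q\to\mathbb R^d$ is always a diffeomorphism. Derivatives appearing in a hypothesis are understood to exist and be continuous. A change of variables gives $\mu=\int_Qh$, and the estimator is
$$
\widehat\mu_N=\frac1N\sum_{i=1}^Nh(u^{(i)}).
$$

## 3 Convergence analysis for general transport maps

### 3.1 Assumptions

The following are Assumptions 4.1–4.3 of Chen and Yu in our notation. The symbol $\lambda$ denotes a multi-index.

**Assumption 3.1 (Growth of $f$).** There is a distribution function $F:\mathbb R\to(0,1)$, with tail $\rho=\min(F,1-F)$, such that for every $B>0$ there is $C_1$ with
$$
|\partial^\lambda f(x)|\le C_1\prod_{k=1}^d\rho(x_k)^{-B}\qquad(x\in\mathbb R^d,\ |\lambda|\le d).
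$$

**Assumption 3.2 (Decay of $\pi$).** There are $C_2,\alpha>0$ with
$$
|\partial^\lambda\pi(x)|\le C_2\,e^{-\alpha\|x\|^2}\qquad(x\in\mathbb R^d,\ |\lambda|\le d).
$$

**Assumption 3.3 (Growth of $\tau$).** For every $B>0$ there is $C_3$ such that, for all $u\in Q$, $v\subseteq1{:}d$ and $j,\ell\in1{:}d$,
$$
m_\ell\,m_v\,|\partial^v\partial_\ell\tau_j(u)|\le C_3\,w^{-B}. \tag{4}
$$
There are also $B_0,C_4,C_5>0$ and $C'\in\mathbb R$ such that, for all $u\in Q$ and $k\in1{:}d$,
$$
\rho(\tau_k(u))^{-1}\le C_4\,w^{-B_0}, \tag{5}
$$
$$
\tau_k(u)^2\ge C_5|\ln m_k|-C'. \tag{6}
$$
Finally, $\alpha C_5>1$.

### 3.2 Growth analysis by rescaling

**Proposition 3.4 (Boundary exponent of $h$).** Under Assumptions 3.1 and 3.2 and conditions (4)–(6), $h$ has boundary exponent $\delta$ for every $\delta<\alpha C_5-1$.

*Proof.* Put $g=f\pi$ and fix $B>0$. At the point $\tau(u)$, the derivatives of $f$ of order at most $d$ are bounded by $Cw^{-dB_0B}$, by Assumption 3.1 and (5). Those of $\pi$ are bounded by $Cw^{\alpha C_5}$, by Assumption 3.2 and (6). The product rule gives
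$$
|(\partial^\lambda g)(\tau(u))|\le C\,w^{\alpha C_5-dB_0B}\qquad(|\lambda|\le d). \tag{7}
$$

Now hold $u$ fixed, and with it $m_k$ and $w$. Set $A=\operatorname{diag}(m_1,\dots,m_d)$ and
$$
\sigma(y)=\tau(u+Ay),\qquad y\in(-1,1)^d.
$$
Condition (4) says exactly that
$$
|\partial^{v'}\partial_\ell\sigma_j(0)|\le C_3w^{-B}\qquad\text{for all }v',\ell,j. \tag{8}
$$
We have $\det A=w$, and $\det J_\tau$ has constant sign on the connected set $Q$. Hence
$$
w\,h(u+Ay)=\pm\,g(\sigma(y))\det J_\sigma(y).
$$
Applying $\partial^v$ in $y$ and setting $y=0$ yields
$$
w\,m_v\,\partial^vh(u)=\pm\sum_{|\lambda|\le d}(\partial^\lambda g)(\tau(u))\,P_{v,\lambda},
$$
where $P_{v,\lambda}$ is a polynomial of degree at most $2d$ in the derivatives in (8), with coefficients depending only on $d,v,\lambda$. Indeed, the determinant has degree $d$ in the $\partial_\ell\sigma_j$, and we apply at most $d$ derivatives $\partial_k$, with distinct indices. Each one either raises $|\lambda|$ by one and creates a factor $\partial_k\sigma_j$, or turns a factor $\partial^{v'}\partial_\ell\sigma_j$ into $\partial^{v'\cup\{k\}}\partial_\ell\sigma_j$.

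By (7) and (8),
$$
m_v\,|\partial^vh(u)|\le C\,w^{\alpha C_5-1-d(B_0+2)B}.
$$
Taking $B$ small enough proves the claim. $\square$

### 3.3 Main convergence theorem

**Theorem 3.5 (Boundary growth and error bound).** Under Assumptions 3.1–3.3, $h$ satisfies the boundary growth condition. Moreover, $V=\int_Q|\partial^{1:d}h|$ is finite, and every point set in $Q$ satisfies
$$
|\widehat\mu_N-\mu|\le V\,D_N^*. \tag{9}
$$
For scrambled nets, the error is thus at most $VD_N$ almost surely. In particular, the RMSE is $O(N^{-1}(\log N)^{d-1})$, and hence $O(N^{-1+\varepsilon})$ for every $\varepsilon>0$.

*Proof.* Since $\alpha C_5>1$, Proposition 3.4 gives (3) with some $\delta>0$. This implies the boundary growth condition. It also gives
$$
V\le C\int_Qw^{\delta-1}\,\mathrm du=C\,(2^{1-\delta}/\delta)^d<\infty .
$$

If $k\notin v$, then (3) shows that $\partial^vh(u)\to0$ as $u_k\to1$ with the other coordinates fixed. Applying the fundamental theorem of calculus in each coordinate in turn therefore produces no boundary terms:
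$$
h(u)=(-1)^d\int_Q\partial^{1:d}h(s)\,\mathbf 1_{[0,s)}(u)\,\mathrm ds .
$$
Average this identity over the points and subtract its integral over $u\in Q$. Fubini's theorem applies because $V<\infty$, and gives
$$
\widehat\mu_N-\mu=(-1)^d\int_Q\partial^{1:d}h(s)\,\Delta([0,s))\,\mathrm ds .
$$
This proves (9). The remaining claims follow from (2). $\square$

*Remark 3.6.* Assumption 3.2 and (6) enter only through the bound $|(\partial^\lambda\pi)\circ\tau|\le Cw^{\alpha C_5}$. The exponential-tail assumptions of Zeng and Chen (2026) give the same bound with $\alpha C_5>1$. The argument therefore proves their Theorem 11 as well, together with (9).

## 4 Growth condition verification for diffusion transports

### 4.1 Setup

Let $\boldsymbol v_\theta$ be the learned vector field of the probability flow ODE on $[0,T]$. Fix a number of steps $K$ and put $\eta=T/K$. Let $S$ be the composition of the Euler steps
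$$
x\mapsto x-\eta\,\boldsymbol v_\theta(x,T-i\eta),\qquad i=0,\dots,K-1.
$$
With $\Phi$ and $\phi$ the standard normal distribution function and density, the diffusion transport is
$$
\tau(u)=S(z),\qquad z_k=\Phi^{-1}(u_k).
$$

**Assumption 4.1 (Bounded vector field).** The field $\boldsymbol v_\theta$ and its spatial derivatives of order at most $d+1$ are bounded on $\mathbb R^d\times[0,T]$.

As in Chen and Yu (2026, Theorem 5.5), we take $F=\Phi$, so that $m_k=\rho(z_k)$. We keep the standing hypothesis that $\tau$ is a diffeomorphism. By the contraction principle and the inverse function theorem, it holds whenever $\eta$ times the spatial Lipschitz constant of $\boldsymbol v_\theta$ is less than $1$.

We need just one consequence of Assumption 4.1:
$$
S-\mathrm{id}\ \text{ and its derivatives of order at most }d+1\text{ are bounded}. \tag{10}
$$
Each Euler step has this property. Composition preserves it, by the triangle inequality and the chain rule.

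### 4.2 Value and derivative growth

**Proposition 4.2 (Growth of the diffusion transport).** Under Assumption 4.1, $\tau$ satisfies (4) even with $B=0$, satisfies (5) with $B_0=2$, and satisfies (6) for every $C_5\in(0,2)$. Condition (6) fails for $C_5>2$.

*Proof.* For $x\in\mathbb R$, the Mills ratio satisfies
$$
e^{-|x|-1/2}\ \le\ \frac{\rho(x)}{\phi(x)}=\int_0^\infty e^{-|x|s-s^2/2}\,\mathrm ds\ \le\ \min\Bigl(2,\frac1{|x|}\Bigr). \tag{11}
$$
For the lower bound, restrict the integral to $[0,1]$. For the upper bounds, drop either term of the exponent.

*Values.* By (11), $|\ln\rho(x)|=x^2/2+O(1+|x|)$. By (10), $\tau_k=z_k+O(1)$. Thus, uniformly in $u$, each of
$$
|\ln m_k|,\qquad|\ln\rho(\tau_k)|,\qquad\tau_k^2/2
$$
equals $z_k^2/2+O(1+|z_k|)$. It follows that $|\ln\rho(\tau_k)|-2|\ln m_k|$ is bounded above, which gives (5). Likewise, $\tau_k^2-C_5|\ln m_k|$ is bounded below if $C_5<2$ and unbounded below if $C_5>2$.

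*Derivatives.* Since $\mathrm dz_k/\mathrm du_k=1/\phi(z_k)$ and $(1/\phi)'(x)=x/\phi(x)$,
$$
\partial^v\partial_\ell\tau_j(u)=\frac{(\partial^v\partial_\ell S_j)(z)+\mathbf 1_{\{\ell\in v\}}\,z_\ell\,(\partial^vS_j)(z)}{\phi(z_\ell)\prod_{k\in v}\phi(z_k)} .
$$
The derivatives of $S$ that occur have orders between $1$ and $d+1$, so they are bounded by (10). By (11), $m_k/\phi(z_k)\le2$ and $|z_\ell|\,m_\ell/\phi(z_\ell)\le1$. Multiplying the identity by $m_\ell m_v$ gives (4) with $B=0$. $\square$

### 4.3 The diffusion rate

Theorem 5.7 of Chen and Yu asserts Assumption 3.3, boundary growth and the $O(N^{-1+\varepsilon})$ rate with no restriction on $\alpha>0$. Its proof obtains some $C_5>0$, whereas Assumption 3.3 requires $C_5>1/\alpha$. By Proposition 4.2, this requirement can be met exactly when $\alpha>1/2$. The corrected statement is as follows.

**Theorem 4.3 (Rate for the diffusion transport).** Consider the diffusion transport under Assumption 3.1 with $F=\Phi$ and Assumption 4.1.

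1. If Assumption 3.2 holds with some $\alpha>1/2$, then Assumption 3.3 and all conclusions of Theorem 3.5 hold.
2. If Assumption 3.2 holds for every $\alpha\in(0,1/2)$, and in particular if it holds for $\alpha=1/2$, then $h$ satisfies the boundary growth condition and the scrambled-net RMSE is $O(N^{-1+\varepsilon})$ for every $\varepsilon>0$.
3. For each $\alpha\in(0,1/2)$, there is an example satisfying Assumption 3.2 with this $\alpha$ in which both conclusions of part 2 fail.

*Proof.* For part 1, choose $C_5\in(1/\alpha,2)$ in Proposition 4.2 and apply Theorem 3.5. Parts 2 and 3 are proved in Appendix A. $\square$

*Remark 4.4.* For Gaussian targets and proposals, He, Zheng, and Wang (2023, Theorem 3.4) found the corresponding threshold for boundary growth of the likelihood ratio. The Gaussian mixture in the two-dimensional experiment of Chen and Yu satisfies the tail hypothesis of part 2, but not that of part 1.

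## 5 Conclusions

Under the assumptions of the main theorem of Chen and Yu, the IS integrand has a positive boundary exponent. One rescaling shows this, and an elementary integral identity then bounds the error by a constant times the star discrepancy. The bound holds for deterministic as well as randomized point sets. For diffusion transports with a Gaussian base map it applies when $\alpha>1/2$. The RMSE rate $O(N^{-1+\varepsilon})$ persists at $\alpha=1/2$, and no smaller value of $\alpha$ suffices to guarantee it.

## Appendix A: Critical and subcritical tails

### A.1 Proof of Theorem 4.3, part 2

Given $B>0$, choose $\alpha<1/2$ and $C_5<2$ with $\alpha C_5-1>-B$. By Propositions 3.4 and 4.2, $h$ has boundary exponent $-B$. This is the boundary growth condition.

Here $h$ may be unbounded. The rate follows from (2) and the next lemma, with $B<\gamma<\varepsilon$. The rate in the lemma is known (He, Zheng, and Wang 2023, Theorem 3.1), and we include a direct proof. It uses the anchored expansion behind Sobol's low-variation extension (see Owen 2006), but does not truncate it.

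**Lemma A.1.** Let $0<B<\gamma\le1/2$. If $h$ has boundary exponent $-B$, then the scrambled-net RMSE is at most $CD_N^{1-\gamma}$.

*Proof.* Let $c=(1/2,\dots,1/2)$. For $v\ne\varnothing$ and $s\in(0,1)^v$, let $s{:}c$ be the point with coordinates $s_k$ for $k\in v$ and $1/2$ otherwise. Let $R_v(s)$ be the set of $u\in Q$ such that, for each $k\in v$,
$$
u_k<s_k\ \text{ if }s_k<1/2,\qquad u_k\ge s_k\ \text{ if }s_k\ge1/2 .
$$
This box has volume $m_v(s)$. Applying the fundamental theorem of calculus from $1/2$ in each coordinate gives
$$
h(u)=h(c)+\sum_{v\ne\varnothing}\int_{(0,1)^v}a_v(s)\,\mathbf 1_{R_v(s)}(u)\,\mathrm ds,
$$
where $a_v(s)=(-1)^{\#\{k\in v:\,s_k<1/2\}}\,\partial^vh(s{:}c)$. By (3), $|a_v(s)|\le Cm_v(s)^{-1-B}$. Hence $|a_v|\,m_v$ is integrable, and Fubini's theorem gives
$$
\widehat\mu_N-\mu=\sum_{v\ne\varnothing}\int_{(0,1)^v}a_v(s)\,\Delta(R_v(s))\,\mathrm ds .
$$

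Write $\Delta=\Delta(R_v(s))$. Inclusion–exclusion and (2) give $|\Delta|\le2^dD_N$ almost surely. Since each point is uniform, $\mathbb E|\Delta|\le2m_v(s)$. As $2\gamma\le1$, Jensen's inequality yields
$$
\mathbb E\Delta^2\le(2^dD_N)^{2-2\gamma}\,\mathbb E|\Delta|^{2\gamma}\le C\,D_N^{2-2\gamma}\,m_v(s)^{2\gamma}.
$$
By Minkowski's integral inequality,
$$
\bigl(\mathbb E|\widehat\mu_N-\mu|^2\bigr)^{1/2}\le C\,D_N^{1-\gamma}\sum_{v\ne\varnothing}\int_{(0,1)^v}m_v(s)^{\gamma-B-1}\,\mathrm ds .
$$
The integrals are finite because $\gamma>B$. $\square$

### A.2 Proof of Theorem 4.3, part 3

Choose $a\in(2\alpha,1)$. Take $d=1$, $f=1$ and $\boldsymbol v_\theta=0$, and let $\pi$ be the density of $\mathcal N(0,1/a)$. Assumptions 3.1, 3.2 and 4.1 hold, and $\tau=\Phi^{-1}$ is a diffeomorphism. With $z=\Phi^{-1}(u)$ and a constant $c_a>0$,
$$
h(u)=\sqrt a\,e^{(1-a)z^2/2},\qquad h'(u)=c_a\,z\,e^{(2-a)z^2/2}.
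$$
By (11), as $u\downarrow0$ we have $h(u)=u^{-(1-a)+o(1)}$ and $|h'(u)|=u^{-(2-a)+o(1)}$. So $h$ does not have boundary exponent $-B$ for any $B<1-a$.

A scrambled $(0,n,1)$-net consists of independent uniform points, one in each interval $(i/N,(i+1)/N)$. Let $U,U'$ be independent and uniform on $(0,1/N)$. On this interval $|h'|\ge|h'(1/N)|$. Keeping only the variance from the first interval and using the mean value theorem,
$$
\mathbb E|\widehat\mu_N-\mu|^2\ \ge\ \frac{\mathbb E\,(h(U)-h(U'))^2}{2N^2}\ \ge\ \frac{h'(1/N)^2}{12N^4}\ =\ N^{-2a+o(1)} .
$$
The RMSE, which may be infinite, is therefore not $O(N^{-1+\varepsilon})$ for any $\varepsilon<1-a$. $\square$

## References

Basu, K.; and Owen, A. B. 2016. Transformations and Hardy–Krause variation. *SIAM Journal on Numerical Analysis* 54(3). arXiv:1512.02713.

Chen, J.; and Yu, Y. 2026. Diffusion quasi-Monte Carlo. arXiv:2608.11055.

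He, Z.; Zheng, Z.; and Wang, X. 2023. On the error rate of importance sampling with randomized quasi-Monte Carlo. *SIAM Journal on Numerical Analysis* 61(2). arXiv:2203.03220.

Hlawka, E. 1961. Funktionen von beschränkter Variation in der Theorie der Gleichverteilung. *Annali di Matematica Pura ed Applicata* 54: 325–333.

Liu, S. 2024. Transport quasi-Monte Carlo. arXiv:2412.16416.

Liu, Y. 2024. Randomized quasi-Monte Carlo and Owen's boundary growth condition: A spectral analysis. arXiv:2405.05181.

Niederreiter, H. 1992. *Random Number Generation and Quasi-Monte Carlo Methods*. SIAM.

Ouyang, D.; Wang, X.; and He, Z. 2023. Quasi-Monte Carlo for unbounded integrands with importance sampling. arXiv:2310.00650.

Owen, A. B. 1995. Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences. In *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, 299–317. Springer.

Owen, A. B. 2006. Halton sequences avoid the origin. *SIAM Review* 48(3): 487–503.

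Pan, Z.; Ouyang, D.; and He, Z. 2025. Quasi-Monte Carlo integration over $\mathbb R^s$ with boundary-damping importance sampling. arXiv:2509.07509.

Zaremba, S. K. 1968. Some applications of multidimensional integration by parts. *Annales Polonici Mathematici* 21: 85–96.

Zeng, Z.; and Chen, J. 2026. Flow matching transport for quasi-Monte Carlo integration. arXiv:2601.01072.
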